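# Secure Storage in a Noise-Free DNA Wiretap Channel Model Whose Capacity Is Zero

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study the noise-free DNA wiretap channel model of Vippathalla and Kashyap, in which $M$ molecules of length $L\sim\beta\log M$, $\beta>1$, are sampled by Bob and by Eve according to known distributions. Its secure storage capacity is zero whenever Bob misses molecules at least as often as Eve. We show that secure storage can nevertheless be possible. We first determine the number of securely storable bits to within $o(M)$. This number is $\Theta(M\log M)$, $\Theta(M)$ or zero, and unless it is zero, index-based schemes fall short of it by $\Omega(M)$.

Our main result concerns a Bob who reads each molecule once with a fixed probability $a$, and otherwise misses it. Assume that Eve reads a molecule with positive probability. Then $\Omega(M)$ bits can be stored securely for every $a>0$ if and only if either Eve's sampling distribution has infinite support, or its generating function is a composition $G_1\circ G_2$ of polynomials, where $\deg G_1\ge2$ and $G_1$ is injective on the image of the unit disc under $G_2$. For example, if Eve reads every molecule, and reads it a second time with probability $\eta$, this happens exactly when $0<\eta\le1/3$.

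## I. Introduction

A DNA-based storage system holds data in an unordered pool of short molecules. A reader amplifies and sequences the pool, and so sees each molecule a random number of times, possibly zero. Suppose that Alice prepares a pool for an authorized reader, Bob, and that an unauthorized reader, Eve, can also sample it. Vippathalla and Kashyap [1] modeled this situation as a wiretap channel. If Bob and Eve miss each molecule with probabilities $p_0$ and $q_0$, respectively, they showed that the secure storage capacity is $(1-1/\beta)[q_0-p_0]^+$, and that index-based schemes achieve it.

This formula suggests that Bob needs to see more molecules than Eve, and that nothing else about the two sampling distributions matters. However, a capacity determines the number of stored bits only to within $o(M\log M)$. When $q_0\le p_0$, it does not tell us whether Alice can store one secret bit per molecule, or no secret bit in the entire pool.

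### A. Our proposed strategy: Using copy numbers to carry the secret

An index-based scheme never stores a sequence twice. We instead let Alice use a public list of sequences, and place the message in the number of copies of each.

To see why this can help, let Bob read each molecule at most once, and let Eve read it a Poisson number of times. Alice stores most sequences once and a few sequences twice. When Bob sees two reads of a sequence, he is certain that it was stored twice. No count makes Eve certain of this. If duplicates are rare enough, Bob's occasional certainty carries more information than Eve's counts, however large her Poisson mean is.

When Eve's counts are bounded, she too is sometimes certain, and the comparison is more delicate. It turns out to depend on how her generating function maps the complex unit disc.

### B. Main contribution

We work in the model of [1], with $\beta>1$, no sequencing errors and no shared key.

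Theorem 2 gives the number of securely storable bits to within $o(M)$, for every pair of sampling distributions. When $q_0>p_0$, the optimal scheme gains $\int_{p_0}^{q_0}\log(1/x)\,dx$ bits per molecule over the limit of index-based schemes. When $q_0\le p_0$, either a positive number of bits per molecule (at most $1-p_0$) can be stored, or not even one bit can be stored in the pool.

Theorem 3, our main result, divides Eve's nontrivial sampling distributions into two explicit classes. Against the first class, secure storage is possible for an open dense set of Bob's distributions, including ones that miss an arbitrarily large fraction of the molecules. Against the second class, it is impossible for every Bob with $p_0$ close enough to $1$.

### C. Related work

The closest work is [1], which builds on the shuffling-sampling channel of Shomorony and Heckel [2]. We use the frequency-vector representation and the degradation argument of [1]. Without secrecy or sampling losses, indexing is known to cost about $M\log e$ bits [3]. Coding in copy numbers has been studied, without an eavesdropper, for short molecules [4], [5]. Recent work on security in DNA includes one-time pads [6] and private information retrieval [7]. We know of no earlier study of the zero-capacity regime of [1].

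The proof of Theorem 2 adapts standard methods. For $q_0\le p_0$, its constant is the Csiszár–Körner expression [8] per unit cost, in the spirit of [9]. For $q_0>p_0$, its converse is of the hypothesis-testing type introduced in [10].

Theorem 3 is a statement about the less noisy order of Körner and Marton [11], and we use the $\chi^2$ characterization of this order due to Makur and Polyanskiy [12]. Complex analysis of generating functions has been used to compare mixtures in population recovery [13], [14]. The passage from monodromy to polynomial composition in Appendix B is due to Ritt [15].

### D. Notation

Logarithms are to base $2$, $h$ is the binary entropy function, and $\imath(\cdot\,;\cdot)$ is the information density. We write $\mathbb N_0=\{0,1,\dots\}$ and $\mathbb D=\{t\in\mathbb C:|t|<1\}$. A distribution $P=(p_0,p_1,\dots)$ on $\mathbb N_0$ has generating function $G_P(s)=\sum_np_ns^n$ and $k$-fold convolution $P^{*k}$. For weights $\pi=(\pi_k)$, we put $\pi P=\sum_k\pi_kP^{*k}$. The coefficient of $x^j$ in a power series $A$ is $[x^j]A$. The letter $C$ denotes constants that may change from line to line.

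### E. Organization

Section II describes the model and states Theorem 2. Section III states Theorem 3 and its consequences. Sections IV and V contain the proofs, with two lemmas deferred to the appendices. Section VI discusses limitations.

## II. The DNA Storage Wiretap Channel Model

Let $L/\log M\to\beta\in(1,\infty)$. Alice maps a message $W$, uniform on $\mathcal W_M$, to a multiset of exactly $M$ sequences from $\{0,1\}^L$. She may use private randomness. Each stored molecule is independently read $n$ times by Bob with probability $p_n$, and $n$ times by Eve with probability $q_n$. The distributions $P=(p_n)$ and $Q=(q_n)$ are fixed and known. Each reader observes a multiset of reads.

Number the sequences from $1$ to $2^L$. Let $\mathbf X$, $\mathbf Y$ and $\mathbf Z$ be the frequency vectors of the pool, of Bob's reads and of Eve's reads. Then $\sum_iX_i=M$, and the coordinates pass independently through the *count channel*:
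$$Y\sim P^{*k}\quad\text{and}\quad Z\sim Q^{*k}\qquad\text{given }X=k.$$

A *secure scheme* is a sequence of codes for which Bob's error probability and $I(W;\mathbf Z)$ both tend to $0$. It is *index-based* if the $M$ molecules always begin with $M$ fixed distinct prefixes of length $\lceil\log M\rceil$.

**Theorem 1** ([1]). *The supremum of the asymptotic rates $\log|\mathcal W_M|/(ML)$ of secure schemes is $(1-1/\beta)[q_0-p_0]^+$.*

To refine this, define
$$\kappa(P,Q)=\begin{cases}\displaystyle\int_{p_0}^{q_0}\log\frac1x\,dx,&q_0>p_0,\\[3mm]\displaystyle\sup\frac{I(U;Y)-I(U;Z)}{\mathbb EX},&q_0\le p_0.\end{cases}$$
The supremum is over Markov chains $U-X-(Y,Z)$ through the count channel, in which $U$ and $X$ take finitely many values and $\mathbb EX>0$. Let
$$\Lambda_M=[q_0-p_0]^+M(L-\log M)+\kappa(P,Q)M.$$

**Theorem 2.** *For all $P$ and $Q$, the following hold.*

*(a) Every secure scheme has $\log|\mathcal W_M|\le\Lambda_M+o(M)$, and some secure scheme has $\log|\mathcal W_M|\ge\Lambda_M-o(M)$.*

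*(b) If $q_0\le p_0$, then $0\le\kappa(P,Q)\le1-p_0$. If $\kappa(P,Q)=0$, every secure scheme has $|\mathcal W_M|=1$ for all large $M$.*

*(c) Every index-based secure scheme has $\log|\mathcal W_M|\le[q_0-p_0]^+M(L-\log M)+o(M)$.*

*Proof.* See Section IV. ∎

## III. The DNA Storage Wiretap Channel Model with Zero Capacity

By Theorem 2, secure storage is possible exactly when $\kappa(P,Q)>0$, and then $\Omega(M)$ bits can be stored. For $q_0\le p_0$, this condition involves arbitrarily large copy numbers, so it is not clear from the definition when it holds.

**Definition 1.** A distribution $Q$ with $q_0<1$ is *exploitable* if either

1. $Q$ has infinite support; or
2. $G_Q=G_1\circ G_2$ for complex polynomials $G_1,G_2$ such that $\deg G_1\ge2$ and $G_1$ is injective on $G_2(\mathbb D)$.

**Theorem 3.** *Let $q_0<1$.*

*(a) Suppose that $Q$ is exploitable. Then $\kappa(P,Q)>0$ for every finitely supported $P$ with $p_0<1$, with the possible exception, in case 2, of those $P$ for which $G_P=G_1\circ B$ for some polynomial $B$. In particular, $\kappa(P,Q)>0$ for every $P=(1-a,a)$ with $0<a\le1$. Moreover, $\{P:\kappa(P,Q)>0\}$ is open and dense in total variation.*

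*(b) Suppose that $Q$ is not exploitable. Then there is an $a>0$ such that $\kappa(P,Q)=0$ for every $P$ with $p_0\ge1-a$.*

*Proof.* See Section V. ∎

Poisson, geometric and negative binomial distributions are thus exploitable, whatever their positive means. Among bounded distributions, both classes appear already in degree two.

**Corollary 1.** *If $Q=(q_0,q_1,q_2)$ with $q_2>0$, then $Q$ is exploitable if and only if $q_1\ge2q_2$.*

*Proof.* Here $G_2$ must have degree one, so the condition says that $G_Q$ is injective on $\mathbb D$. For $t\ne t'$, we have $G_Q(t)=G_Q(t')$ if and only if $t+t'=-q_1/q_2$. ∎

For example, let $Q=(0,1-\eta,\eta)$, so that Eve reads the whole pool after one PCR cycle of efficiency $\eta$. For $0<\eta\le1/3$, Alice can securely store $\Theta(M)$ bits for a Bob with $P=(1-a,a)$, however small $a>0$ is. For $\eta=0$ and for $\eta>1/3$, she cannot store one bit once $a$ is small.

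In the next case, we can list all distributions for which secure storage fails.

**Corollary 2.** *Let $G_Q$ be a polynomial of degree $d\ge2$ that is injective on $\mathbb D$, and let $P$ be supported on $\{0,\dots,2d-1\}$. Then $\kappa(P,Q)=0$ if and only if $G_P(s)=G_Q(r+(1-r)s)$ for some $r\in[0,1]$.*

*Proof.* See Section V-A. ∎

The last condition says that Bob's reads can be obtained by deleting each of Eve's reads with probability $r$. Secure storage therefore fails only on a curve in a simplex of dimension $2d-1$.

## IV. Proof of Theorem 2

We write $\kappa=\kappa(P,Q)$. For $q_0>p_0$,
$$\kappa=(q_0-p_0)\log e+p_0\log p_0-q_0\log q_0.\tag{1}$$
We will also use the following degradation property.

**(D)** If $p_0\ge1-a$ with $a>0$, then $Y$ can be generated from a $\mathrm{Bin}(X,a)$ variable. To do so, replace each success by an independent count with generating function $(G_P(s)-1+a)/a$.

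### A. Achievability part

The following lemma is proved in Appendix A.

**Lemma 1.** *For each large $M$, let $n<2^L$, and let $U-X-(Y,Z)$ be a chain through the count channel with $U$ finite-valued. Suppose that $n\mathbb EX\le M-M^{2/3}$ and that, for a constant $C$,*
$$X\le C,\qquad\min_u\mathbb P(U=u)\ge2^{-CL},\qquad n\operatorname{Var}\imath(U;Y)+n\operatorname{Var}\imath(U;Z)\le CML^2.$$
*Then some secure scheme has $\log|\mathcal W_M|\ge n[I(U;Y)-I(U;Z)]-O(M^{2/3})$.*

If $q_0\le p_0$, fix $(U,X)$ and take $n=\lfloor(M-M^{2/3})/\mathbb EX\rfloor$. Since $\beta>1$, we have $n<2^L$ for large $M$. The information densities have finite variance, because they are bounded above and satisfy $\mathbb P(\imath<-x)\le2^{-x}$. Lemma 1 and a diagonal argument over $(U,X)$ give $\kappa M-o(M)$ bits.

If $q_0>p_0$, take $n=2^L-1$ and let $U=X$ be Bernoulli with mean $\delta=(M-M^{2/3})/n$. The information densities are $O(L)$ when $X=1$ and $O(\delta)$ when $X=0$, so Lemma 1 applies. We have
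$$I(X;Y)=h(\delta(1-p_0))-\delta h(p_0)=\delta\Big[(1-p_0)\log\frac e\delta+p_0\log p_0\Big]+O(\delta^2),$$
and the same formula holds for $Z$ with $q_0$. By (1), $n[I(X;Y)-I(X;Z)]=\Lambda_M+o(M)$.

### B. Converse part

Let $\hat Y\sim\mathrm{Bin}(X,1-p_0)$ be the number of copies of a sequence that Bob reads at least once. Then $Y$ can be generated from $\hat Y$.

*1) The case $q_0\le p_0$.* Put $S_i=(Y_1,\dots,Y_{i-1},Z_{i+1},\dots,Z_{2^L})$. Replacing Eve's coordinates by Bob's one at a time gives
$$I(W;\mathbf Y)-I(W;\mathbf Z)=\sum_i\big[I(W;Y_i|S_i)-I(W;Z_i|S_i)\big]\le\kappa\sum_i\mathbb EX_i=\kappa M.$$
The inequality holds because, given any value of $S_i$, the chain $W-X_i-(Y_i,Z_i)$ passes through the count channel. If the error probability is $\epsilon$, Fano's inequality yields
$$(1-\epsilon)\log|\mathcal W_M|\le\kappa M+I(W;\mathbf Z)+h(\epsilon).$$
This proves the upper bound in (a). If $\kappa=0$, it gives $\log|\mathcal W_M|\to0$, as claimed in (b).

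Next, let $E=\mathbb 1\{\hat Y>0\}$ and choose $r\in[0,1]$ with $G_Q(r)=p_0$. Eve can simulate $E$ by announcing $0$ with probability $r^Z$. Also, comparison with the distribution $(2^{-y})_{y\ge1}$ gives $H(\hat Y|E)\le\mathbb E\hat Y$. Hence
$$I(U;Y)\le I(U;E)+H(\hat Y|E)\le I(U;Z)+(1-p_0)\mathbb EX,$$
which completes (b). In an index-based scheme, $X_i\le1$, so $\hat Y_i=E_i$. Eve can then simulate all of $\mathbf Y$, and Fano's inequality gives (c).

*2) The case $q_0>p_0$.* Following [1], we give Bob $\hat{\mathbf Y}$, and give Eve only the indicators $\hat Z_i=\mathbb 1\{Z_i>0\}$. We may generate $\hat Z_i$ by keeping each of the $\hat Y_i$ molecules with probability $(1-q_0)/(1-p_0)$, and recording whether any is kept. This leaves both marginal channels unchanged. Thus $W$ can be decoded deterministically from $\hat{\mathbf Y}$ with vanishing error, and $I(W;\hat{\mathbf Z})\to0$.

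**Lemma 2.** *Uniformly over conditional distributions $V$ and real numbers $b$,*
$$\mathbb P\Big(\log\frac{\mathbb P(\hat{\mathbf Y}|\mathbf X,\hat{\mathbf Z})}{V(\hat{\mathbf Y}|\hat{\mathbf Z})}\le b\Big)\le\frac{2^{b+1}}{|\mathcal W_M|}+o(1).$$

*Proof.* By Pinsker's inequality, $\mathbb P(W|\hat{\mathbf Z})\le2/|\mathcal W_M|$ with probability $1-o(1)$. Consider an outcome $(w,x,y,z)$ for which this holds, decoding is correct, and the logarithm is at most $b$. Its probability is
$$\mathbb P(z)\mathbb P(w|z)\mathbb P(x|w,z)\mathbb P(y|x,z)\le\frac{2^{b+1}}{|\mathcal W_M|}\mathbb P(z)\mathbb P(x|w,z)V(y|z).$$
Since $y$ determines $w$, summing over $x$, $y$ and $z$ proves the lemma. ∎

Put $\rho=(q_0-p_0)M2^{-L}$. Let $\nu(1)=1-1/L$ and $\nu(y)=2^{1-y}/L$ for $y\ge2$. Take $V$ to be the product over coordinates of
$$V(0|0)=1-\rho,\qquad V(y|0)=\rho\nu(y),\qquad V(y|1)=\nu(y)\qquad(y\ge1).$$
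Given $\mathbf X$, the logarithm in Lemma 2 is at most $-2^L\log(1-\rho)+\sum_{i:X_i\ge1}\xi_i$, for the following independent variables $\xi_i$.

If $X_i=1$, then $\xi_i$ is $-\log(1-1/L)$ plus $0$, $\log\frac{q_0-p_0}{q_0\rho}$ or $\log\frac{p_0}{q_0}$, according as $(\hat Y_i,\hat Z_i)$ is $(1,1)$, $(1,0)$ or $(0,0)$. Its mean is
$$\mu=(q_0-p_0)(L-\log M)+p_0\log p_0-q_0\log q_0+o(1).$$

If $X_i=k\ge2$, then $\xi_i=\mathbb 1\{\hat Y_i>0,\hat Z_i=0\}\log(1/\rho)+\log L+k$. The indicator has mean
$$q_0^k-p_0^k=k\int_{p_0}^{q_0}x^{k-1}dx\le k(q_0-p_0)\frac{p_0+q_0}2.$$
Since $(p_0+q_0)/2<1$ and $L-\log M=\Theta(L)$, we have $\mathbb E\xi_i\le k\mu$ for large $M$, uniformly in $k$.

There are at most $M$ variables $\xi_i$, each of variance $O(L^2)$. By Chebyshev's inequality, their sum is at most $M\mu+M^{2/3}$ with probability $1-o(1)$. Also, $-2^L\log(1-\rho)=(q_0-p_0)M\log e+o(M)$. Lemma 2 and (1) now prove (a).

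For (c), let $V$ retain the molecules that Eve saw. Independently for each other index, let it declare the molecule lost with probability $p_0/q_0$, and otherwise draw a uniform suffix. The logarithm in Lemma 2 is then $L-\lceil\log M\rceil$ times a $\mathrm{Bin}(M,q_0-p_0)$ variable. Chebyshev's inequality gives (c). ∎

## V. Proofs of Theorem 3 and Corollary 2

Write $\mathbb E_k$ for expectation given $X=k$. For a polynomial $A$ and a measure $\sigma$ on $\mathbb N_0$, let
$$\|A\|_\sigma^2=\sum_z\frac{|[t^z]A|^2}{\sigma(z)},$$
with the conventions $0/0=0$ and $1/\infty=0$.

**Lemma 3.** *Let $P$ and $Q$ be finitely supported, with $q_0\le p_0$.*

*(a) If $\kappa=0$, then $\|\Delta\circ G_P\|_{\pi P}\le\|\Delta\circ G_Q\|_{\pi Q}$ for every complex polynomial $\Delta$ and all positive weights $(\pi_k)_{k\ge0}$.*

*(b) Suppose that for every $f:\mathbb N_0\to\mathbb R$ there is a $g:\mathbb N_0\to\mathbb R$ such that $\mathbb E_kg(Z)=\mathbb E_kf(Y)$ and $\mathbb E_kg(Z)^2\le\mathbb E_kf(Y)^2$ for all $k$. Then $\kappa=0$.*

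*Proof.* By [12, Theorem 1], the inequality $I(U;Y)\le I(U;Z)$ holds for all chains with $X\le m$ if and only if
$$\chi^2(\mu P\|\pi P)\le\chi^2(\mu Q\|\pi Q)\tag{2}$$
for all distributions $\mu,\pi$ on $\{0,\dots,m\}$. So $\kappa=0$ if and only if (2) holds for every $m$.

For (a), we may take $\Delta$ real, by separating real and imaginary parts. Truncate $\pi$ at $m\ge\deg\Delta$ and normalize it, which scales both sides equally. The coefficient vector of $\Delta$ can be written as $c\pi+c'(\mu-\pi)$ for a distribution $\mu$. Then $\|\Delta\circ G_P\|_{\pi P}^2=c^2+c'^2\chi^2(\mu P\|\pi P)$, and likewise for $Q$. Apply (2), undo the normalization, and let $m\to\infty$.

Part (b) follows from the identity $1+\chi^2(\mu P\|\pi P)=\sup_f\big(2\mathbb E_{\mu P}f-\mathbb E_{\pi P}f^2\big)$ and its counterpart for $Q$. ∎

### A. Achievability part

Let $P$ be finitely supported with $p_0<1$, and put $d_P=\deg G_P$. We may assume that $q_0\le p_0$, since otherwise $\kappa>0$ by definition.

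Let $\mathcal N_m=\bigcup_{k\le m}\operatorname{supp}Q^{*k}$ and $\mathcal N=\bigcup_m\mathcal N_m$.

*1) Distributions of infinite support.* Let $\alpha=G_P'(1)/(2d_P)$ and $m=\lfloor\alpha k\rfloor$. As $k\to\infty$, a sample from $P^{*k}$ exceeds $md_P$ with probability tending to $1$. Such a count is impossible when $X\le m$.

In contrast, $Q^{*k}(\mathcal N_m)\to1$. To see this, choose an integer $b\ge1$ with $\sum_{n>b}q_n<\alpha/3$, and then $v\in\operatorname{supp}Q$ with $v>3b/\alpha$. With probability tending to $1$, at most $\alpha k/3$ of $k$ independent samples from $Q$ exceed $b$. Discard the zero samples. For each $1\le u\le b$, repeatedly replace $v$ samples equal to $u$ by $u$ terms equal to $v$. The sum is unchanged, and at most $\alpha k/3+bk/v+bv\le m$ terms remain when $k$ is large.

Fix a large $k$. Let $U$ be Bernoulli with mean $\epsilon$. Set $X=k$ if $U=1$, and let $X$ be uniform on $\{0,\dots,m\}$ if $U=0$. For either reader, let $\mu_0,\mu_1$ be the output distributions given $U=0,1$, and let $\bar\mu=\epsilon\mu_1+(1-\epsilon)\mu_0$. As $\epsilon\to0$, that reader's mutual information with $U$ is
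$$\epsilon D(\mu_1\|\bar\mu)+(1-\epsilon)D(\mu_0\|\bar\mu)=\big(\mu_1(\{\mu_0=0\})+o(1)\big)\,\epsilon\log\frac1\epsilon.$$
Indeed, the second term is $O(\epsilon)$. For the first, $\log(\mu_1/\bar\mu)/\log(1/\epsilon)$ tends to $\mathbb 1\{\mu_0=0\}$. It lies between $-\log(1+\mu_0/\mu_1)$ and $1$ for $\epsilon\le1/2$, so dominated convergence applies.

The leading coefficient is close to $1$ for Bob and close to $0$ for Eve. Hence $\kappa>0$.

*2) Generating functions with an injective outer factor.* Here we use polynomial approximation to the inverse of $G_1$.

**Proposition 1.** *Let $G_Q=G_1\circ G_2$ for nonconstant polynomials, with $G_1$ injective on $G_2(\mathbb D)$. Let $P$ be finitely supported, with $q_0\le p_0<1$ and $\kappa=0$. Let $r\in[0,1)$ satisfy $G_Q(r)=p_0$. Then $G_P=G_1\circ B$ for a polynomial $B$ with $B(0)=G_2(r)$.*

*Proof.* Let $d=\deg G_Q$ and fix $\omega\in(p_0,1)$. Define
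$$\sigma=\sum_{k\ge0}\omega^{-k}Q^{*k},\qquad\tau=\sum_{k\ge0}\omega^{-k}P^{*k}.$$
Each $\tau(y)$ is finite, because $\sum_k(G_P(s)/\omega)^k$ converges for small $s>0$.

By the renewal theorem, $\sum_kQ^{*k}(z)$ has a positive limit as $z\to\infty$ in $\mathcal N$. It is therefore at least some $c>0$ throughout $\mathcal N$. Only terms with $k\ge z/d$ contribute, so $\sigma(z)\ge c\,\omega^{-z/d}$ on $\mathcal N$. Choose $\theta$ with $\max\{r,\omega^{1/(2d)}\}<\theta<1$. For every polynomial $A$ whose coefficients are supported on $\mathcal N$, Parseval's identity gives
$$\|A\|_\sigma^2\le c^{-1}\max_{|t|\le\theta}|A(t)|^2.\tag{3}$$

The set $G_2(\{|t|\le\theta\})$ is a connected compact subset of the open set $G_2(\mathbb D)$. Hence some smooth Jordan curve $\Gamma\subset G_2(\mathbb D)$ encloses it. Since $G_1$ is entire and injective on $\Gamma$, the argument principle shows that it maps the interior of $\Gamma$ conformally onto the interior $\Omega$ of $G_1(\Gamma)$. Let $\psi$ be the inverse map. As $\Omega$ is simply connected, Runge's theorem gives polynomials $\Delta_i\to\psi$, locally uniformly on $\Omega$. Since $p_0=G_Q(r)\in\Omega$, we obtain the uniform limits
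$$\Delta_i\circ G_Q\to G_2\ \text{ on }|t|\le\theta,\qquad\Delta_i\circ G_P\to B:=\psi\circ G_P\ \text{ near }0.$$

The coefficients of each $\Delta_i\circ G_Q$ are supported on $\mathcal N$. Those of $G_2$ are therefore supported on $\mathcal N_m$ for some $m$. For $\epsilon>0$, take
$$\pi_k=\mathbb 1\{k\le m\}+\epsilon\,\omega^{-k}.$$
Then $\|G_2\|_{\pi Q}^2\le C$, with $C$ independent of $\epsilon$. For fixed $\epsilon$, (3) gives $\|\Delta_i\circ G_Q-G_2\|_{\pi Q}\to0$.

If $y>md_P$, then $\pi P(y)=\epsilon\tau(y)$. By Lemma 3(a),
$$\big|[s^y]B\big|^2=\lim_i\big|[s^y](\Delta_i\circ G_P)\big|^2\le\epsilon\tau(y)\lim_i\|\Delta_i\circ G_Q\|_{\pi Q}^2\le C\epsilon\tau(y).$$
Letting $\epsilon\to0$ shows that $B$ is a polynomial. By its definition, $G_1\circ B=G_P$ and $B(0)=G_2(r)$. ∎

*3) Completion of part (a).* We have proved the first assertion. An exceptional $P$ has $d_P$ divisible by $\deg G_1\ge2$. So $(1-a,a)$ is never exceptional, and the non-exceptional finitely supported distributions are dense. Finally, $\{P:\kappa>0\}$ is the union of $\{p_0<q_0\}$ and the sets $\{I(U;Y)>I(U;Z)\}$ over finite-valued $(U,X)$. These sets are open, since $I(U;Y)$ is continuous in $P$ when $(U,X)$ is finite-valued. ∎

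*4) Proof of Corollary 2.* If $G_P(s)=G_Q(r+(1-r)s)$, then $p_0\ge q_0$ and $Y$ can be generated from $Z$, so $\kappa=0$.

Conversely, let $\kappa=0$, so that $q_0\le p_0$. If $p_0=1$, take $r=1$. Otherwise, apply Proposition 1 with $G_2(t)=t$. Since $d_P<2d$, we have $B(s)=r+bs$ for some $b$. Injectivity gives $G_Q'(r)>0$, so $p_1=G_Q'(r)b$ forces $b\ge0$. Then $G_Q(r+b)=1$ gives $b=1-r$. ∎

### B. Converse part

Suppose that $Q$ is not exploitable. Then $G=G_Q$ is a polynomial of degree $d\ge1$. By (D), it suffices to find one $a\in(0,1-q_0]$ such that $\kappa=0$ for $P=(1-a,a)$. If $d=1$, take $a=1-q_0$. Assume from now on that $d\ge2$.

We will verify the hypothesis of Lemma 3(b): Eve can match the mean of any statistic of Bob's, for every copy number, without increasing its variance.

*1) Unbiased estimators of binomial coefficients.* Since $G'(1)>0$, the polynomial $G$ has a local inverse $\varphi$ with $\varphi(1)=1$. Define the real functions
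$$u_j(z)=[x^j]\,\varphi(1+x)^z.$$
As $\mathbb E_k\varphi(1+x)^Z=(1+x)^k$, we have $\mathbb E_ku_j(Z)=\binom kj$.

Bob's estimator of $\binom Xj$ is $a^{-j}\binom Yj$, which vanishes whenever $X<j$. We must correct $u_j$ so that it does the same. The following lemma, proved in Appendix B, uses the absence of an injective outer factor to make this possible.

**Lemma 4.** *There are $\theta\in(0,1)$ and $C_0$, depending only on $G$, such that*
$$\big|[x^j]A(\varphi(1+x))\big|\le C_0^j\max_{|t|\le\theta}|A(t)-\Delta(G(t))|$$
*for all $j\ge1$, all polynomials $A$ of degree at most $d(j-1)$, and all polynomials $\Delta$.*

Give $\mathbb C[t]$ the maximum norm on $|t|\le\theta$. By Lemma 4, the map $A-\Delta\circ G\mapsto[x^j]A(\varphi(1+x))$ is a well-defined linear functional on a subspace, with norm at most $C_0^j$. By the Hahn–Banach theorem, it extends to $\mathbb C[t]$ with the same bound. Let $\tilde u_j(z)$ be the real part of its value at $t^z$. The functional vanishes on every $G^k$, so
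$$|\tilde u_j(z)|\le C_0^j\theta^z,\qquad\mathbb E_k\tilde u_j(Z)=0\ \text{ for all }k,\qquad\tilde u_j(z)=u_j(z)\ \text{ for }z\le d(j-1).\tag{4}$$

*2) Eve's statistic.* Given $f$, Newton's formula gives
$$f(y)=\sum_jc_j\binom yj,\qquad c_j=\sum_{y\le j}(-1)^{j-y}\binom jyf(y).$$
Define
$$g=c_0+\sum_{j\ge1}c_ja^j(u_j-\tilde u_j).$$
By (4), this sum is finite at every $z$. Given $X=k$, we have $Z\le dk$, so only the terms with $j\le k$ contribute. Hence
$$\mathbb E_kg(Z)=\sum_{j\le k}c_ja^j\binom kj=\mathbb E_kf(Y).$$

It remains to compare second moments. For $k=0$, we have $g(0)=f(0)$. Fix $k\ge1$, and let $\|\cdot\|$ denote the $L^2$ norm given $X=k$. Adding a constant to $f$ adds the same constant to $g$, so we may assume $\mathbb E_kf(Y)=0$. Write $g=g_1-g_2$, where
$$g_1=\sum_{j=0}^kc_ja^ju_j,\qquad g_2=\sum_{j=1}^kc_ja^j\tilde u_j.$$

*3) A bound on $g_2$.* For $y\le k$, we have $\mathbb P(Y=y|X=k)\ge a^y(1-a)^k$. Therefore $|c_j|\le2^ja^{-j/2}(1-a)^{-k/2}\|f\|$ for $j\le k$. By (4), $\|\tilde u_j\|\le C_0^jG(\theta^2)^{k/2}$. If $a\le1-G(\theta^2)$, which also ensures $a\le1-q_0$, then
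$$\|g_2\|\le\|f\|\sum_{j\ge1}(2C_0\sqrt a)^j.\tag{5}$$

*4) A bound on $g_1$.* Define the Krawtchouk polynomials $\mathcal K_j$, of degree at most $j$ in $y$, by
$$F_\xi(y)=(1-\xi)^k\Big(1+\frac{\xi}{a(1-\xi)}\Big)^y=\sum_{j\ge0}\xi^j\mathcal K_j(y).$$
The binomial theorem gives $\mathbb E_k[F_\xi(Y)F_{\xi'}(Y)]=(1+\xi\xi'(1-a)/a)^k$. So $\mathcal K_0=1,\mathcal K_1,\dots,\mathcal K_k$ form an orthogonal basis of the polynomials of degree at most $k$, and
$$\|\mathcal K_j\|^2=\binom kj\Big(\frac{1-a}a\Big)^j.$$

Let $T$ be the linear map on polynomials that sends $\binom yj$ to $a^ju_j$. Applying it to $F_\xi$ coefficient by coefficient gives
$$\sum_j\xi^j\,T\mathcal K_j(z)=\frac{t^z}{G(t)^k},\qquad t=\varphi\Big(\frac1{1-\xi}\Big).$$
The right side is analytic for $|\xi|\le\rho_0$, where $\rho_0>0$ depends only on $G$. Its squared norm is $\big(G(|t|^2)/|G(t)|^2\big)^k$. Since
$$G(|t|^2)-|G(t)|^2\le\mathbb E_1|t^Z-1|^2=O(|\xi|^2),$$
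this squared norm is at most $e^{Ck|\xi|^2}$. For $1\le j\le k$, Parseval's identity on the circle $|\xi|^2=\rho_0^2j/k$ gives
$$\|T\mathcal K_j\|^2\le C_1^j(k/j)^j\le C_1^j\binom kj,$$
where $C_1$ depends only on $G$.

The polynomial $\sum_{j\le k}c_j\binom yj$ agrees with $f$ on $\{0,\dots,k\}$ and has mean zero. It therefore equals $\sum_{j=1}^kb_j\mathcal K_j$ with $|b_j|\le\|f\|/\|\mathcal K_j\|$. Its image under $T$ is $g_1$, so
$$\|g_1\|\le\|f\|\sum_{j\ge1}\Big(\frac{C_1a}{1-a}\Big)^{j/2}.\tag{6}$$

For small $a$, chosen independently of $k$ and $f$, the sums in (5) and (6) are each at most $1/2$. Then $\|g\|\le\|f\|$, and Lemma 3(b) proves Theorem 3(b). ∎

## VI. Discussion

The erasure probabilities determine the secure storage capacity of the model of [1], but they do not determine whether secure storage is possible. The randomness in the number of reads that Eve obtains of each molecule can protect $\Theta(M)$ bits even when she misses no molecule. By Theorem 2(b), it can protect at most $1-p_0$ bits per molecule when $q_0\le p_0$.

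Our results have several limitations. They rely on Alice controlling copy numbers exactly and knowing $Q$, as the model allows. Theorem 3(a) gives no numerical lower bound on $\kappa$, which may be very small. Its finite-support hypothesis on $P$ cannot simply be dropped: if both readers are Poisson and Bob has the smaller mean, then Eve can simulate Bob and $\kappa=0$. Finally, we have not determined the largest $a$ for which Theorem 3(b) holds.

## Appendix A: Proof of Lemma 1

Put $\gamma=M^{2/3}$, and define $J$ and $|\mathcal W_M|$ by
$$\log J=\lceil nI(U;Z)+3\gamma\rceil,\qquad\log|\mathcal W_M|=\lfloor nI(U;Y)-2\gamma\rfloor-\log J.$$
If the last quantity is less than $2$, the trivial code suffices.

Otherwise, draw codewords $U^n(w,j)$, for $w\in\mathcal W_M$ and $j\le J$, with i.i.d. letters. To store $w$, Alice picks $j$ uniformly and generates $X^n$ from $U^n(w,j)$ through the channel from $U$ to $X$. Let $N=\sum_{i\le n}X_i$. If $N\le M$, she stores $X_i$ copies of sequence $i$ for $i\le n$, and $M-N$ copies of sequence $n+1$. If $N>M$, she stores $M$ copies of sequence $n+1$. By Chebyshev's inequality, $\mathbb P(N>M)\le CM/\gamma^2\to0$.

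Consider the ideal experiment in which $Y^n$ and $Z^n$ are generated from $X^n$ whatever the value of $N$. Bob's first $n$ counts agree with $Y^n$ unless $N>M$. Eve's entire observation can be generated from $(Z^n,N)$.

By Shannon's random coding bound, the expected error probability in the ideal experiment is at most
$$\mathbb P\big(\imath(U^n;Y^n)\le\log(|\mathcal W_M|J)+\gamma\big)+2^{-\gamma}.$$
This tends to $0$ by Chebyshev's inequality.

By the one-shot soft-covering bound [16], [17], the expected total variation distance between the law of $(Z^n,N)$ given $W=w$ and its law under i.i.d. inputs is at most
$$\mathbb P\big(\imath(U^n;Z^n,N)>\log J-\gamma\big)+2^{-\gamma/2}.$$
We have $\imath(U^n;Z^n,N)\le\imath(U^n;Z^n)-\log\mathbb P(N|Z^n)$. The quantity $-\log\mathbb P(N|Z^n)$ exceeds $\gamma$ with probability at most $(Cn+1)2^{-\gamma}$. The summands of $\imath(U^n;Z^n)$ are at most $CL$ and have nonnegative mean. By Bernstein's inequality, their sum exceeds its mean by $\gamma$ with probability at most $\exp(-\Omega(M^{1/3}/L^2))$.

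By Markov's inequality, some sequence of codebooks therefore has vanishing error probability, and has $\ell^1$ distance $\zeta\le\exp(-\Omega(M^{1/3}/L^2))$ between the law of $(W,\mathbf Z)$ and the product of its marginals. For $|\mathcal W_M|\ge4$, [18, Lemma 1] gives $I(W;\mathbf Z)\le\zeta\log(|\mathcal W_M|/\zeta)$. This tends to $0$, since $\log|\mathcal W_M|$ is at most polynomial in $M$. ∎

## Appendix B: Proof of Lemma 4

Let $\mathcal R$ be the complement of the finite set of critical values of $G$. Then $G:G^{-1}(\mathcal R)\to\mathcal R$ is a connected covering with $d$ sheets. For $w\in\mathcal R$, call two points of $G^{-1}(w)$ *linked* if some path in $\mathcal R$ starting at $w$ lifts to paths from these points that both end in $\mathbb D$.

*Step 1: The graph of linked pairs on each fiber is connected.* Call its components *blocks*. Path lifting carries blocks to blocks. Since the covering is connected, all blocks have the same size $b$. Suppose that $b<d$.

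For $t\in G^{-1}(\mathcal R)$, let $G_2(t)$ be the product of the points in the block of $t$. This function is holomorphic off a finite set and bounded on bounded sets. As $t\to\infty$, the equation $G(t')=G(t)$ forces $|t'|\sim|t|$, so $|G_2(t)|\sim|t|^b$. Thus $G_2$ is a polynomial of degree $b$, and it is constant on blocks.

Write $G(t)=\sum_{i<b}t^iF_i(G_2(t))$ with polynomials $F_i$. On a block where $G_2=u$, the polynomial $\sum_{i<b}t^iF_i(u)$ takes the same value at $b$ distinct points. Hence $F_i(u)=0$ for $i\ge1$. This holds for infinitely many $u$, so $G=G_1\circ G_2$ with $G_1=F_0$ of degree $d/b\ge2$.

Since $Q$ is not exploitable, there are $t,t'\in\mathbb D$ with $G(t)=G(t')$ and $G_2(t)\ne G_2(t')$. By the open mapping theorem, we may perturb them so that their common image lies in $\mathcal R$. They are then linked but lie in different blocks, a contradiction.

*Step 2: Fixed choices.* Fix a closed disc $\mathcal D\subset\mathcal R$, and let $t_1,\dots,t_d$ be the branches of $G^{-1}$ near $\mathcal D$. By Step 1, we can fix a spanning tree of linked pairs $(t_i,t_l)$ over the center of $\mathcal D$, together with a path for each edge. Choose $\theta<1$ so that, on a small disc around the end of each path, both continued branches have modulus at most $\theta$. All constants below depend only on $G$ and these choices.

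*Step 3: Reduction.* Write $A(t)=\sum_{i<d}t^iA_i(G(t))$, where $\deg A_i\le j-1$. Since $[x^j]A_0(1+x)=0$, we may absorb $A_0$ into $\Delta$ and assume $A_0=0$. Put
$$m_A=\max_i\max_{\mathcal D}|A_i|,\qquad\varepsilon=\max_{|t|\le\theta}|A(t)-\Delta(G(t))|.$$
By Cauchy's estimates, a polynomial of degree less than $j$ that is bounded by $m_A$ on $\mathcal D$ is bounded by $C^jm_A$ on any fixed compact set. The same bound therefore holds for $A$, and for $[x^j]A(\varphi(1+x))$. It suffices to prove that $m_A\le C^j\varepsilon$.

*Step 4: Propagation of smallness.* For an edge $(t_i,t_l)$, continue $\Phi(w)=A(t_i(w))-A(t_l(w))$ analytically along its path. Since $\Delta\circ G$ takes the same value at both branches, $|\Phi|\le2\varepsilon$ on the terminal disc. Also, $|\Phi|\le C^jm_A$ on a fixed finite chain of discs along the path, beginning with a disc slightly larger than $\mathcal D$. Applying Hadamard's three-circles theorem successively along this chain gives
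$$\max_{\mathcal D}|\Phi|\le(2\varepsilon)^\lambda(C^jm_A)^{1-\lambda},$$
where $\lambda\in(0,1)$ depends only on the chain. Since $|\Phi|\le C^jm_A$, the bound remains true when $\lambda$ is decreased, so one $\lambda$ serves for all edges. Summing along the tree bounds every $|A(t_l)-A(t_1)|$ on $\mathcal D$ by $d$ times this quantity.

For $w\in\mathcal D$, the polynomial $u\mapsto\sum_{i\ge1}A_i(w)u^i-A(t_1(w))$ has degree less than $d$. It takes these differences as its values at $t_1(w),\dots,t_d(w)$, which are uniformly bounded and uniformly separated. Lagrange interpolation gives
$$m_A\le C\varepsilon^\lambda(C^jm_A)^{1-\lambda}.$$
Rearranging gives $m_A\le C^j\varepsilon$ with a larger $C$. ∎
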